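# SelfTimer: optimal decentralized compute thresholds at an unknown cluster speed

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** A compute threshold, as in *DropCompute*, lets the workers of a synchronous step stop together without exchanging messages. The threshold is set in seconds, so it presumes that the speed of the cluster is known.

**Results.** We ask how closely workers can stop together when an unknown common factor multiplies all their latencies. With $N$ workers and $M$ micro-batches, the least relative straggler overhead of any communication-free rule is asymptotically $\kappa\,a_N/\sqrt{MI}$. Here $a_N$ is the expected maximum of $N$ standard normals, $I$ is the Fisher information of the latency law for its scale, and $\kappa\in[0,1]$ is an explicit function of the speed range and the permitted drop rate. Thus the limit is set by information, whereas the overhead of standard training is set by variance. A simple method attains the limit. When the speed is entirely unknown, standard synchronous training is asymptotically optimal if and only if the latencies are Gamma distributed. For that case of unknown speed, we also determine the optimum for exponentially many workers.

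## 1 Introduction

A synchronous training step lasts as long as its slowest worker. Suppose each of $N$ workers accumulates $M$ micro-batches whose latencies have coefficient of variation $\sigma$. The step is then longer than that of a single worker by a factor of about

$$1+\sigma a_N/\sqrt M,\qquad a_N\sim\sqrt{2\log N}. \tag{1}$$

Giladi et al. [2023] remove this penalty with *DropCompute*: every worker abandons its remaining micro-batches at a common threshold. No coordinator is needed, which makes the method compatible with All-Reduce.

Their threshold is calibrated once, and their analysis takes the workers to be independent. However, a power cap, a shared storage bottleneck or a change of sequence length can slow all workers at once. A threshold calibrated for fast steps then drops too much, and one calibrated for slow steps is never reached in fast ones. Standard training adapts to the speed automatically, but pays (1).

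A worker that falls behind therefore faces a statistical question. If it alone is unlucky, it should stop, because the others are waiting. If everyone is slow, it should continue. We ask how much of the benefit of *DropCompute* survives when each worker must decide this from its own latencies.

Our contributions are:

- *SelfTimer*, a decentralized method that combines a shared random threshold with a threshold each worker estimates during the step. It replaces $\sigma$ in (1) by $\kappa/\sqrt I\le\sigma$.
- A matching lower bound, including the constant, for all communication-free stopping rules.
- A proof that, for Gamma latencies of shape at least one and entirely unknown speed, no such rule beats standard training, for any $N$ and $M$.
- The exact limiting slowdown when $\log N$ is proportional to $M$.

## 2 Related Work

**Time thresholds.** Fixed compute times underlie Anytime Minibatch [Ferdinand et al., 2019] and *DropCompute*. MindFlayer SGD [Maranjyan et al., 2024] times out individual gradients and can tune its timeouts across trials. Teng and Wood [2018] forecast run times from past steps. We study the uncertainty about the current step that remains after any such forecast.

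**Coordinated stopping.** Backup workers [Chen et al., 2016] and Rennala SGD [Tyurin and Richtárik, 2023] end a step once enough gradients have arrived. Begunov and Tyurin [2026] prove that synchronous methods of this kind are optimal up to logarithms in many regimes. These methods need messages during the step, so their bounds do not measure the cost of deciding alone.

**Variance-based estimates.** Estimates of the form (1) go back to Kruskal and Weiss [1985]. They also guide the coordination-free method of Huang et al. [2026], which repacks records according to their estimated costs. Our workers see a latency only after paying it. We know of no earlier improvement on (1), or lower bound, in our setting.

**Information bounds.** Fisher information limits clock synchronization in sensor networks [Feinerman and Korman, 2015], and isolated stopping has a sample cost in distributed mean estimation [Shah and Cameron, 2026]. Our proofs borrow several classical ideas:

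- Le Cam's one-step estimator and Hunt–Stein averaging [see Lehmann and Romano, 2005];
- quantile comparisons in the spirit of Klaassen's [1984] spread inequality;
- Hoeffding's [1965] test based on the empirical law;
- the change of measure behind large-deviation bounds for estimators [Bahadur, 1967; Sievers, 1978; Kester and Kallenberg, 1986].

The classical bounds concern estimators with a fixed sample size, usually equivariant or consistent. A stopping rule need be neither, and its output determines how much data it sees. These two differences produce the factor $\kappa$ in Theorem 4.1 and the form of Theorem 4.3.

## 3 Stopping Together at an Unknown Speed

### 3.1 Problem setup

There are $N\ge2$ workers, each with $M$ micro-batches. Micro-batch $m$ of worker $n$ takes time

$$t_n^{(m)}=s\,X_n^{(m)}.$$

The $X_n^{(m)}$ are i.i.d. with a known law $F$ on $(0,\infty)$, of mean $1$ and variance $\sigma^2\in(0,\infty)$. The common scale $s$ is known only to lie in $[1,\Lambda]$, where $\Lambda>1$. By convention, $\Lambda=\infty$ allows every $s>0$. Write $T_n^{(m)}=\sum_{j\le m}t_n^{(j)}$.

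A **local rule** gives worker $n$ a stopping time

$$S_n=f_n(\omega,t_n^{(1)},\dots,t_n^{(M)}).$$

The shared seed $\omega$ is independent of the latencies, and its law does not depend on $s$. The measurable function $f_n$ must be non-anticipating: whether $S_n\le u$ is determined by $\omega$ and the worker's completion times up to $u$. Different workers may use different functions. Worker $n$ delivers $K_n=\#\{m\le M:T_n^{(m)}\le S_n\}$ micro-batches.

Define the completion rate and the slowdown by

$$k(s)=\frac{\sum_n\mathbb E_sK_n}{NM},\qquad R(s)=\frac{\mathbb E_s\max_nS_n}{sM\,k(s)}.$$

So $R$ is the compute time per delivered micro-batch, normalized so that linear scaling has $R=1$. Standard training has slowdown $R_{\rm sync}=\mathbb E_1\max_nT_n^{(M)}/M$, and $R_{\rm sync}/R(s)$ is the long-run effective speedup of the compute stage.

Given a drop budget $\delta\in(0,1)$, we seek

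$$R^*=\inf\Big\{\sup_sR(s)\;:\;\text{local rules with }k(s)\ge1-\delta\text{ for every allowed }s\Big\}.$$

### 3.2 Our method: *SelfTimer*

Let $Y=\log X$ with $X\sim F$. Choose a smooth function $\psi$, bounded together with its first two derivatives, such that $\mathbb E\psi(Y)=0$ and $\mathbb E\psi'(Y)=1$.

**Algorithm 1: SelfTimer on one worker**

**Input:** $\psi$; margin $\varepsilon\in(0,1/4)$; exponent $p\in[0,1]$. Set $\tau_0=(1-2\varepsilon)M$, $m=\lceil\tau_0\rceil$ and $M'=(1-\varepsilon)M$.

1. From the shared seed, draw $\tau\in[\tau_0,\infty]$ with $\mathbb P(\tau>u)=p\,(u/\tau_0)^{p-1}$ for $u\ge\tau_0$.
2. Accumulate gradients. Stop if the clock reaches $\tau$ or all $M$ micro-batches are done.
3. On completing micro-batch $m$, compute
$$\bar t=\frac{T^{(m)}}m,\qquad \hat s=\bar t\,\exp\Big(\frac1m\sum_{j\le m}\psi\big(\log(t^{(j)}/\bar t)\big)\Big).$$
4. From then on, also stop as soon as the clock is at least $M'\hat s$.

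**Output:** the accumulated gradient, for All-Reduce.

With $p=0$, the shared threshold is the constant $\tau_0$, as in *DropCompute*. With $p=1$, it is infinite and each worker relies on its own estimate.

## 4 Method Analysis

### 4.1 Optimal straggler overhead

The Fisher information of $F$ for its scale is

$$I=\sup\Big\{\frac{(\mathbb E\psi'(Y))^2}{\mathbb E\psi(Y)^2}\;:\;\psi\in C_c^\infty(\mathbb R),\ \mathbb E\psi(Y)^2>0\Big\}\in(0,\infty].$$

It is finite exactly when $Y$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and it then equals this integral [Huber, 1981, Chapter 4]. Let $F_r$ be the law of $rX$, and let $D(r)=\mathrm{KL}(F_r\,\|\,F)$.

**Assumption 4.1.** As $M\to\infty$, one of the following holds.

1. **Fixed cluster:** $N$ is fixed.
2. **Polynomial growth:** $N\to\infty$, $\log N=O(\log M)$, and all moments of $X$ are finite.
3. **Subexponential growth:** $N\to\infty$, $\log N=o(M)$, and $\mathbb Ee^{cX}<\infty$ for some $c>0$.

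In cases 2 and 3, if $I<\infty$, we also assume the usual expansion $D(e^h)\sim Ih^2/2$ as $h\downarrow0$.

This expansion holds for Gamma, Weibull and log-normal laws. Case 1 requires nothing beyond finite variance.

**Theorem 4.1.** *Under Assumption 4.1, for every $\Lambda\in(1,\infty]$ and $\delta\in(0,1)$,*

$$R^*=1+\Big(\frac{\kappa}{\sqrt I}+o(1)\Big)\frac{a_N}{\sqrt M},\qquad \kappa=\Big(1-\frac{\log\frac1{1-\delta}}{\log\Lambda}\Big)_+ . \tag{2}$$

*Algorithm 1 attains (2) with suitable parameters.*

The proof is in Appendix B. The drop budget absorbs a speed range of $1/(1-\delta)$ at no leading-order cost, and any further range is paid for at the rate $1/\sqrt I$.

A fixed threshold fails abruptly at that point. Take $N$ fixed and $(1-\delta)\Lambda>1$. By Lemma A.1, meeting the budget at $s=\Lambda$ requires a threshold of at least $(1-\delta-o(1))\Lambda M$. At $s=1$, this is reached with probability $O(1/M)$, so the worst-case overhead is that of (1).

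### 4.2 When standard training cannot be improved

The Cramér–Rao inequality gives $1/\sqrt I\le\sigma$, with equality exactly for Gamma laws (Lemma A.2). So for $\Lambda=\infty$, standard training has the optimal leading coefficient if and only if $F$ is Gamma. For shape at least one, its optimality is exact.

**Theorem 4.2.** *Let $\Lambda=\infty$ and let $F$ be a Gamma law of shape at least $1$. Then $R^*=R_{\rm sync}$ for all $N$, $M$ and $\delta$.*

The proof is in Appendix C. The theorem includes exponential latencies, for which a calibrated threshold gives a speedup that grows without bound in $N$. Without calibration, none of that speedup can be guaranteed.

### 4.3 Very large clusters

**Theorem 4.3.** *Let $\Lambda=\infty$, $M\to\infty$ and $(\log N)/M\to x\in(0,\infty)$. Suppose $-u^{-1}\log\mathbb P(X>u)\to\lambda\in[0,\infty]$ as $u\to\infty$. Then, for every $\delta\in(0,1)$,*

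$$R^*\longrightarrow\mathcal R(x)=\max\Big\{\frac x\lambda,\ \sup_{r\ge1}\ r\min\Big(1,\frac{x}{D(r)}\Big)\Big\},$$

*with the conventions $x/0=\infty$ and $x/\infty=0$.*

The proof is in Appendix D. To interpret the formula, note that among $N$ workers, some worker sees about $(\log N)/D(r)$ latencies that imitate a cluster-wide slowdown by $r$. It must keep working throughout them. The term $x/\lambda$ comes from a worker stuck on its first micro-batch. The optimal rule stops a worker once the shape of its latencies rules out a common slowdown.

## 5 Examples

Table 1 compares the coefficients in (1) and (2). Its last two laws are taken from the simulations of Giladi et al. [2023, Appendix C.3].

| Latency law, up to scale | Standard: $\sigma$ | Optimal at $\Lambda=\infty$: $1/\sqrt I$ |
|---|---|---|
| Gamma of shape $\alpha$ | $\alpha^{-1/2}$ | $\alpha^{-1/2}$ |
| LogNormal$(0,1)$ | 1.31 | 1 |
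| $0.45+{}$LogNormal$(-1.84,0.83)$ | 0.33 | 0.105 |
| $0.45+{}$Exp$(4.47)$ | 0.33 | 0 |

**Table 1: Leading overhead coefficients.** These values are computed from the formulas, not measured.

**Shifted log-normal.** For $b+e^{\mu+\varsigma Z}$ with $Z$ standard normal, Gaussian integration of the squared score gives

$$I=\varsigma^{-2}\big(1+2be^{-\mu+\varsigma^2/2}\big)+b^2(1+\varsigma^{-2})e^{-2\mu+2\varsigma^2}.$$

This is about $91$ in the third row. A bounded speed range helps further: with $\delta=0.1$, we have $\kappa\approx0.53$ at $\Lambda=1.25$ and $\kappa\approx0.85$ at $\Lambda=2$.

**Shifted exponential.** Let $X=b+(1-b)\,\mathrm{Exp}(1)$ with $0<b<1$. The density jumps, so $I=\infty$. Here $D(r)=(r-1)/(1-b)-\log r$, and $D(r)/r$ increases to $\lambda$. Hence $\mathcal R(x)$ solves $D(r)=x$. As $x\downarrow0$, the optimal overhead is asymptotic to $x(1-b)/b$, compared with $(1-b)\sqrt{2x}$ for standard training.

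## 6 Discussion

**Summary.** Workers that cannot communicate must infer the speed of the cluster from their own latencies. Their unavoidable waiting time is determined by how accurately this can be done. Counting micro-batches amounts to using the sample mean, which is efficient only for Gamma laws.

**Limitations.** Theorems 4.1 and 4.3 are asymptotic in $M$, and we report no hardware experiments. The shape $F$ is assumed known, and the slowdown is common to all workers and constant within a step. Communication time is not included in $R$, although the budget limits the extra communication per sample to a factor $1/(1-\delta)$. We also allow a micro-batch to be interrupted. For fixed $N$ this does not affect Theorem 4.1, since finishing it adds only $o(s\sqrt M)$ expected time.

**Future directions.** Theorem 4.3 remains open for a bounded speed range. It would also be useful to treat slowdowns shared by a rack, with communication allowed inside each rack.

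# Appendix

## A Preliminaries

Let $\beta_M=M^{-1}\mathbb E\max_{m\le M}X^{(m)}$. For every $\eta>0$,

$$\mathbb E\max_m(X^{(m)})^2\le\eta M+M\,\mathbb E[X^2;X^2>\eta M].$$

Hence $\beta_M=o(M^{-1/2})$.

**Lemma A.1.** *Every local rule satisfies $\mathbb E_sK_n\le\mathbb E_sS_n/s+M\beta_M$. If $S_n\le T_n^{(M)}$, then also $\mathbb E_sK_n\ge\mathbb E_sS_n/s-1$.*

*Proof.* Given $\omega$, the event $\{K_n<m\}=\{S_n<T_n^{(m)}\}$ is determined by the first $m$ latencies. So $K^+=\min(K_n+1,M)$ is a stopping time, and Wald's identity gives $s\,\mathbb EK^+=\mathbb ET_n^{(K^+)}$.

We have $T_n^{(K^+)}\le S_n+\max_mt_n^{(m)}$. If $S_n\le T_n^{(M)}$, we also have $T_n^{(K^+)}\ge S_n$. Both claims now follow from $K_n\le K^+\le K_n+1$. ∎

**Lemma A.2 (Cramér–Rao).** *$\sigma^2I\ge1$, with equality exactly for Gamma laws.*

*Proof.* Assume $I<\infty$. Then $\int(1+e^y)|g'|<\infty$ by Cauchy–Schwarz, and integration by parts gives $\mathbb E[(X-1)(-g'/g)(Y)]=1$. Cauchy–Schwarz now gives the inequality. Equality holds exactly when $g'=-\alpha(e^y-1)g$ almost everywhere for some $\alpha>0$. This means that $X$ is Gamma of shape $\alpha$. ∎

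**Notation.** For a local rule, and conditionally on $\omega$, set

$$G_s(y)=\frac1N\sum_n\mathbb P_s(S_n\le sMy\mid\omega),\qquad q_s(v)=\inf\{y:G_s(y)\ge v\}.$$

The workers are independent given $\omega$. By the AM–GM inequality,

$$\mathbb P_s\big(\max_nS_n\le sMy\mid\omega\big)\le G_s(y)^N. \tag{3}$$

## B Proof of Theorem 4.1

### B.1 Upper bound

Fix $\psi,\varepsilon,p$, with $p=1$ if $\Lambda=\infty$, and put $\nu^2=\mathbb E\psi(Y)^2$. Constants may depend on these choices and on $F,\Lambda$, but not on $s,N,M$. Algorithm 1 stops at $S=\min(\tau,S^\circ)$, where

$$S^\circ=\min\{T^{(M)},\max(T^{(m)},M'\hat s)\}.$$

**Expansion of $S^\circ$.** For one worker, let $Y_j=\log X^{(j)}$ and define

$$W=\frac1m\sum_{j\le m}\psi(Y_j),\qquad W'=\frac1m\sum_{j\le m}\psi'(Y_j)-1,\qquad e_i=\frac{T^{(i)}}{si}-1,$$

$$Z=W^2+W'^2+\min(e_m^2,|e_m|)+\min(e_M^2,|e_M|).$$

Suppose $Z$ is below a sufficiently small constant. Taylor's theorem gives

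$$\log(\hat s/s)=\log(1+e_m)+W-(1+W')\log(1+e_m)+O(e_m^2)=W+O(Z).$$

For large $M$, we then have $T^{(m)}\le M'\hat s\le T^{(M)}$, so $S^\circ=M'\hat s$.

If $Z$ exceeds that constant, use instead $0\le S^\circ\le sM(2+Z)$ and the boundedness of $W$. In both cases,

$$S^\circ=sM'(1+d),\qquad d=W+O(Z). \tag{4}$$

Note that $\mathbb EW=0$ and $\mathbb EZ=O(1/M)$.

**Maximum over workers.** In each case of Assumption 4.1, $\mathbb E\max_nZ_n=o(a_N/\sqrt M)$:

- In case 1, it is at most $N\,\mathbb EZ$.
- In case 3, Bernstein's inequality gives $\mathbb P(Z>z)\le8e^{-c'Mz}$ for some $c'>0$. So it is $O((\log N)/M)$.
- In case 2, the same bound covers the terms $W^2$ and $W'^2$. For $i\in\{m,M\}$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E\max_ne_{i,n}^2\le(N\,\mathbb Ee_i^{2\ell})^{1/\ell}=O(N^{1/\ell}/M)$. Choose $\ell$ with $N^{1/\ell}\le M^{1/4}$.

Also $\mathbb E\max_nW_n\le(\nu+o(1))a_N/\sqrt m$. For fixed $N$, this follows from the central limit theorem and uniform integrability. For $N\to\infty$, it follows from Bernstein's maximal bound $\nu\sqrt{2\log N/m}+O((\log N)/m)$. Hence

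$$\Delta:=\mathbb E\max_nd_n\le(\nu+o(1))\,a_N/\sqrt m.$$

**The shared threshold.** The function

$$H(u)=\mathbb E\min(u,\tau)=\min\{u,\tau_0^{1-p}u^p\}$$

is concave, and $H(sM')=\tau_0^{1-p}(sM')^p$ for every allowed $s$. By Jensen's inequality,

$$\mathbb E\max_nS_n=\mathbb EH(\max_nS_n^\circ)\le H(sM')(1+p\Delta). \tag{5}$$

In the other direction, for all $d\ge-1$,

$$H(sM'(1+d))\ge H(sM')\big(1+pd-C\min(d^2,|d|)\big).$$

For $|d|\le\varepsilon$, the argument stays on the power branch of $H$, and this is Taylor's theorem. For $|d|>\varepsilon$, it holds with $C$ large because $H$ is nonnegative and nondecreasing.

By (4), $\min(d^2,|d|)=O(Z)$. Therefore $\mathbb ES\ge H(sM')(1-O(1/M))$. Moreover,

$$H(sM')/s\ge(1-2\varepsilon)\Lambda^{p-1}M,$$

where $\Lambda^0=1$. Lemma A.1 now gives $sMk(s)\ge H(sM')(1-O(1/M))$. Together with (5), this yields, uniformly in $s$,

$$k(s)\ge(1-2\varepsilon)\Lambda^{p-1}-o(1),\qquad R(s)\le1+\Big(\frac{p\nu}{\sqrt{1-2\varepsilon}}+o(1)\Big)\frac{a_N}{\sqrt M}.$$

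**Parameters.** For finite $\Lambda$, every $p\in(\kappa,1]$ satisfies $\Lambda^{p-1}>1-\delta$. For $\Lambda=\infty$, so does $p=\kappa=1$. In both cases the budget is met for small $\varepsilon$ and large $M$.

Take $\psi=(\psi_0-\mathbb E\psi_0(Y))/\mathbb E\psi_0'(Y)$, with $\psi_0$ nearly attaining the supremum that defines $I$. This gives $\nu^2\le1/I+\varepsilon$. Letting $\varepsilon\downarrow0$ and $p\downarrow\kappa$ proves the upper bound. ∎

### B.2 Lower bound

Take any rule that meets the budget, and put $\rho=\sup_sR(s)-1$. By (3) and Lemma A.1,

$$J(s):=\mathbb E\int_0^\infty(G_s-G_s^N)\,dy\le\frac{\mathbb E_s\big[\max_nS_n-\frac1N\sum_nS_n\big]}{sM}\le k(s)\rho+\beta_M. \tag{6}$$

Since $J\ge0$, we get $\rho\ge-\beta_M/(1-\delta)$. This settles the cases $\kappa=0$ and $I=\infty$.

The case $\Lambda=\infty$ follows from finite ranges by letting $\Lambda\to\infty$. So assume $\kappa>0$, $I<\infty$ and $\Lambda<\infty$. We may also assume $\rho\le a_N/\sqrt{MI}$, which tends to zero.

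**Quantiles track the completion rate.** Let $Q_s(v)=\mathbb Eq_s(v)$, and let $\bar y$ be the mean of $G_s$. Writing $q=q_s(v)$, we have

$$|q-\bar y|\le\int_0^qG_s+\int_q^\infty(1-G_s)\le\frac{\int G_s(1-G_s)}{\min(v,1-v)}.$$

Now $G_s(1-G_s)\le G_s-G_s^N$, and $k(s)-\beta_M\le\mathbb E\bar y\le k(s)(1+\rho)$. Thus (6) gives, for each fixed $v\in(0,1)$ and uniformly in $s$,

$$Q_s(v)=k(s)(1+o(1)). \tag{7}$$

**Hard tests spread the quantiles.** Consider randomized tests of scale $1$ against scale $e^h$ from $M$ latencies. Call an interval $[v,v']\subset(0,1)$ **$h$-hard** if every such test of size at most $1-v'$ has power at most $1-v$. By rescaling, the same then holds for $s$ against $se^h$.

Fix $\omega$ and consider the test $N^{-1}\sum_n\mathbf 1\{f_n(\omega,\cdot)>sMq_s(v')\}$. Its size at scale $s$ is at most $1-v'$. For an $h$-hard interval it follows that $G_{se^h}(e^{-h}q_s(v'))\ge v$. Hence

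$$Q_s(v')\ge e^hQ_{se^h}(v). \tag{8}$$

Let $h=h_M\downarrow0$. Suppose $[v_l,v_l']$ are finitely many $h$-hard intervals with disjoint interiors, where their number and the $v_l$ do not depend on $M$. Put $w_l=\min_{v\in[v_l,v_l']}(v-v^N)$.

On $[q_s(v_l),q_s(v_l'))$, the function $G_s$ takes values in $[v_l,v_l']$. Therefore

$$J(s)\ge\sum_lw_l\big(Q_s(v_l')-Q_s(v_l)\big).$$

Apply $b-a\ge a\log(b/a)\ge0$ for $b\ge a>0$, followed by (6), (7) and (8). For $1\le s\le\Lambda e^{-h}$, this gives

$$\rho+\frac{\beta_M}{1-\delta}\ge(1-o(1))\sum_lw_l\big[h+\log Q_{se^h}(v_l)-\log Q_s(v_l)\big],$$

with a factor $1-o(1)$ that does not depend on $s$.

Average over $s=e^{jh}$ for $0\le j<\lfloor(\log\Lambda)/h\rfloor$. The logarithms telescope. By (7) and the budget, their total is at least $\log(1-\delta)-o(1)$. We obtain

$$\rho+o(M^{-1/2})\ge(\kappa-o(1))\,h\sum_lw_l. \tag{9}$$

It remains to find hard intervals. We use two standard consequences of $I<\infty$ [Lehmann and Romano, 2005, Chapters 12–13]:

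- The map $h\mapsto\sqrt{g(\cdot+h)}$ is differentiable in $L^2$, with derivative $g'/(2\sqrt g)$ at $0$.
- For $h=\eta/\sqrt{MI}$, the most powerful test of size $1-\Phi(z)$ has limiting power $1-\Phi(z-\eta)$, where $\Phi$ is the standard normal CDF.

**Fixed $N$.** Take $h=\eta/\sqrt{MI}$. By the second fact, each interval $[\Phi(z),\Phi(z+(1+\varepsilon)\eta)]$ is $h$-hard for large $M$. Use consecutive intervals whose $z$-ranges cover $[-1/\varepsilon,1/\varepsilon]$.

Then $(1+\varepsilon)\eta\sum_lw_l$ is a lower Riemann sum of $\Phi-\Phi^N$, and $\int_{\mathbb R}(\Phi-\Phi^N)=a_N$. Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$ in (9) proves the bound.

**Growing $N$.** Take $h=(1-\varepsilon)\sqrt{2\log N/(MI)}$, so that $h\to0$ and $Mh^2\to\infty$. At scale $e^h$, the log-likelihood ratio is a sum of $M$ independent copies of $U_h-2\xi_h$, where

$$\xi_h=\sqrt{g(Y+h)/g(Y)}-1,\qquad U_h=2\big(\xi_h-\log(1+\xi_h)\big)\ge0.$$

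By the first fact, $\xi_h/h\to(g'/2g)(Y)$ in $L^2$, and

$$\mathbb E\xi_h=-\tfrac12\big\|\sqrt{g(\cdot+h)}-\sqrt g\big\|_2^2\sim-Ih^2/8.$$

Chebyshev's inequality then gives $-2\sum\xi_h/(Mh^2)\to I/4$ in probability.

Next, $U_h/h^2\to(g'/2g)^2(Y)$ in probability, and this limit has mean $I/4$. Also $\mathbb EU_h=D(e^h)+2\mathbb E\xi_h\sim Ih^2/4$. By Scheffé's lemma the convergence holds in $L^1$, so $\sum U_h/(Mh^2)\to I/4$ in probability.

The likelihood ratio is therefore at most $N^{1-\varepsilon}$ with probability tending to one. So every test satisfies

$$\text{power}\le N^{1-\varepsilon}\cdot\text{size}+o(1).$$

Hence the single interval $[1-\varepsilon,\,1-(\log N)/N]$ is $h$-hard for large $M$, and its weight is at least $1-\varepsilon-1/N$. Substitute into (9), use $a_N\sim\sqrt{2\log N}$, and let $\varepsilon\downarrow0$. ∎

## C Proof of Theorem 4.2

Standard training is a local rule, so $R^*\le R_{\rm sync}$. For the converse, take a rule that meets the budget and has $\bar R=\sup_sR(s)<\infty$. Put

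$$a(s)=\frac{\mathbb E_s\max_nS_n}{s},\qquad b(s)=\frac{\sum_n\mathbb E_sS_n}{Ns}.$$

**Interruption gains no work.** The law $F$ has nondecreasing hazard rate, so $\mathbb E(X-u)_+\le\mathbb P(X>u)$. Equivalently, $\mathbb P(X\le u)\le\mathbb E\min(X,u)$.

A worker that starts a micro-batch waits for it up to a time determined by $\omega$ and its past latencies. Apply the last inequality conditionally and sum over micro-batches. This gives $Mk(s)\le b(s)$, and hence

$$(1-\delta)M\le b(s)\le a(s)\le\bar R\,\min\{M,b(s)\}. \tag{10}$$

**Averaging over scales.** Write the latency vector of worker $n$ as $sV_nA_n$, where $V_n=\sum_mX_n^{(m)}$. For Gamma laws, the vector of proportions $A_n$ is independent of $V_n$.

Let $V^*=\max_nV_n$. The index attaining this maximum is uniform, and it is independent of $V^*$, of $\omega$ and of all the $A_n$. Define

$$\phi(y)=e^{-y}\,\frac1N\sum_n\mathbb Ef_n(\omega,e^yA_n).$$

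Bounding $\max_nS_n$ below by the stopping time of that worker gives

$$b(e^y)=\mathbb E[V_1\phi(y+\log V_1)],\qquad a(e^y)\ge\mathbb E[V^*\phi(y+\log V^*)].$$

The density of $\log V_1$ is bounded below on $[0,1]$, and $b$ is bounded. So $\int_y^{y+1}\phi\le C$ for all $y$. With $B_L=\int_0^L\phi$, it follows that

$$\Big|\int_0^L\phi(y+z)\,dy-B_L\Big|\le2C(1+|z|).$$

Integrating over $y\in[0,L]$ and using (10), we get

$$B_L\,\mathbb EV^*-O(1)\le\int_0^La(e^y)\,dy\le\bar R\int_0^Lb(e^y)\,dy=\bar RMB_L+O(1).$$

The lower bound on $b$ in (10) forces $B_L\to\infty$ as $L\to\infty$. Hence $\bar R\ge\mathbb EV^*/M=R_{\rm sync}$. ∎

## D Proof of Theorem 4.3

### D.1 Lower bound

Fix $0<c<\mathcal R(x)$ and $\varepsilon\in(0,1)$.

**Change of measure.** We claim that there are $\gamma>0$ and $r=r_M\ge c$ with the following property. For large $M$, every event $E$ determined by one worker's completions up to time $cM$ satisfies

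$$\mathbb P_r(E)\le N^{1-\gamma}\,\mathbb P_1(E)+\varepsilon/2. \tag{11}$$

By the definition of $\mathcal R(x)$, one of two cases applies.

*Case 1: $c\lambda<x$.* The event $B=\{t^{(1)}>cM\}$ has $\mathbb P_1(B)\ge N^{\gamma-1}$ for some $\gamma>0$ and all large $M$. Choose $r_M$ so large that $\mathbb P_r(B)\ge1-\varepsilon/2$. Every $E$ either contains $B$ or is disjoint from it, which gives (11).

*Case 2: some $r>c$ has $cD(r)/r<x$.* Take $m=\lceil(1+\eta)cM/r\rceil\le M$ with $\eta>0$ small. At scale $r$, the law of large numbers shows that two events hold with probability tending to one: $T^{(m)}>cM$, and the log-likelihood ratio of the first $m$ latencies is at most $m(D(r)+\eta)$.

For small $\eta$ and $\gamma$, the latter bound is at most $(1-\gamma)\log N$. On $\{T^{(m)}>cM\}$, the event $E$ is determined by the first $m$ latencies. Changing measure gives (11).

**Application to a rule.** Take a rule that meets the budget. Choose $s$ with $k(s)\le\inf k+\varepsilon$, so that $k(rs)\ge k(s)-\varepsilon$. Given $\omega$, put $y=\min\{1,q_{rs}(1-\varepsilon)\}$.

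For $0\le y'<y$, since $r\ge c$,

$$\frac1N\sum_n\mathbb P_{rs}(S_n>csMy'\mid\omega)>\varepsilon.$$

These events are determined by time $csM$. Rescaling (11) gives $\sum_n\mathbb P_s(S_n>csMy'\mid\omega)\ge\varepsilon N^\gamma/2$. By conditional independence,

$$\mathbb E_s\max_nS_n\ge\big(1-e^{-\varepsilon N^\gamma/2}\big)\,csM\,\mathbb Ey.$$

At scale $rs$, the conditional completion rate is at most $y+\varepsilon+\beta_M$. This is trivial if $y=1$. Otherwise, a uniformly chosen worker stops by time $rsMy$ with probability at least $1-\varepsilon$. By Lemma A.1, the expected number of completions by that fixed time is at most $M(y+\beta_M)$.

Therefore $\mathbb Ey\ge k(s)-2\varepsilon-\beta_M$, and

$$R(s)\ge c\Big(1-\frac{2\varepsilon}{1-\delta}\Big)-o(1).$$

Let $\varepsilon\downarrow0$ and $c\uparrow\mathcal R(x)$. ∎

### D.2 Upper bound

Assume $\mathcal R(x)<\infty$, and note that $\mathcal R(x)\ge1$. Fix $\mathcal R(x)<c'<c$ and put $\gamma=x/c'$. The definition of $\mathcal R(x)$ gives

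$$\gamma<\lambda,\qquad D(r)>\gamma r\quad\text{for all }r\ge c. \tag{12}$$

**The rule.** Fix a metric for weak convergence. Call index $i$ **typical** if the empirical law of $t^{(1)},\dots,t^{(i)}$, rescaled to have mean one, is within $\varepsilon$ of $F$.

Each worker completes its first $m_0=\lceil\sqrt M\rceil$ micro-batches. After completion $i\ge m_0$, it stops if $i=M$ or if $i$ is not typical. Otherwise it starts the next micro-batch, and it stops at time $(1+\varepsilon)T^{(i)}$ if that micro-batch is unfinished.

The rule commutes with rescaling, so we may take $s=1$. For an infinite i.i.d. sequence, almost surely all large indices are typical and $t^{(i+1)}/T^{(i)}\to0$. Hence $k\to1$.

Call $i\in[m_0,M]$ **eligible** if it is typical or equals $m_0$. By construction,

$$S\le(1+\varepsilon)\max\{T^{(i)}:i\text{ eligible}\}.$$

**Tail bound.** We claim that for all small $\varepsilon$, all large $M$, all $i\in[m_0,M]$ and all $u\ge cM$,

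$$\mathbb P\big(i\text{ eligible},\ u\le T^{(i)}<u+1\big)\le e^{-\gamma u}. \tag{13}$$

Choose $\lambda'\in(\gamma,\lambda)$, and choose $B>c$ with $(\lambda'-\gamma)B\ge\log\mathbb Ee^{\lambda'X}$. If $u\ge Bi$, then (13) is Chernoff's bound. This covers $i=m_0$ for large $M$. It remains to treat typical $i$ with $u/i\in[c,B]$.

For each $r\in[c,B]$, use (12) and the lower semicontinuity of relative entropy. They give $\eta_r>0$ and a closed weak neighborhood $\mathcal N_r$ of $F_r$ on which

$$\mathrm{KL}(\cdot\,\|\,F)\ge\gamma r+2\eta_r.$$

Rescaling is jointly continuous in the law and the scale. So there is $\varepsilon_r\in(0,\eta_r/\gamma)$ such that any law within $\varepsilon_r$ of $F$, rescaled by a factor within $2\varepsilon_r$ of $r$, lies in $\mathcal N_r$. Cover $[c,B]$ by finitely many intervals $(r-\varepsilon_r,r+\varepsilon_r)$, and take $\varepsilon$ below all the corresponding $\varepsilon_r$.

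Suppose $u/i$ lies in the interval around $r$. For large $M$, the event in (13) places the unnormalized empirical law in $\mathcal N_r$. By Sanov's upper bound for closed sets, and because $i\ge m_0\to\infty$, its probability is at most

$$e^{-i(\gamma r+\eta_r)}\le e^{-\gamma i(r+\varepsilon_r)}\le e^{-\gamma u}.$$

This proves (13).

**Conclusion.** Summing (13) over $i$ and over unit intervals gives $\mathbb P(S>(1+\varepsilon)u)\le CMe^{-\gamma u}$ for $u\ge cM$. A union bound over workers then yields

$$\mathbb E\max_nS_n\le(1+\varepsilon)\big(cM+C'NMe^{-\gamma cM}\big).$$

The last term tends to zero because $\gamma c>x$. Thus $\limsup R^*\le(1+\varepsilon)c$. Let $\varepsilon\downarrow0$ and $c\downarrow\mathcal R(x)$. ∎
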